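# Ruin probabilities for correlated lognormal claims: a sharp threshold for the single big jump, and efficient simulation on both sides of it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the infinite-horizon ruin probability when the claims are lognormal and their logarithms form a stationary Gaussian sequence with correlations $r(k)\to0$. Let $c/m>1$ be the ratio of the premium to the mean claim. If $r(k)(\log k)^2\to\kappa$, the Pakes–Veraverbeke formula for independent claims remains asymptotically exact when $\kappa<\log^2(c/m)$, and it fails even logarithmically when $\kappa>\log^2(c/m)$. For correlations that are eventually nonnegative or satisfy Berman's condition, we give a variational formula for the logarithmic asymptotics and a criterion for exactness that leaves only a boundary case open. When $r(k)=O((\log k)^{-2})$, we construct an unbiased estimator whose expected cost is cubic in the initial capital. It is asymptotically optimal on both sides of the threshold and has vanishing relative error below it. We also locate the threshold for Pareto claims with a Gaussian copula, and show that for heavy-tailed Weibull claims a single positive correlation invalidates the formula.

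**Keywords:** Correlated lognormals, Gaussian copula, long-range dependence, ruin probability, rare-event simulation, vanishing relative error.

## 1 Introduction

An insurer with capital $b$ collects a premium $c$ per period and pays heavy-tailed claims that are correlated over time. We ask how likely ruin is, and how its probability can be simulated. To be specific, let $(Y_k)_{k\in\mathbb Z}$ be a stationary sequence of jointly Gaussian standard variables with correlations $r(k)$, and let $X_k=G(Y_k)$. The main case is $G(y)=e^{\mu+\sigma y}$. Put $S_n=X_1+\dots+X_n$ and $m=\mathbb EX_1$, assume that $a=c-m>0$, and define
$$\tau=\inf\{n\ge1:S_n>b+cn\},\qquad \psi(b)=\mathbb P(\tau<\infty).$$
Write $\bar F(x)=\mathbb P(X_1>x)$. For independent claims with a subexponential integrated tail, ruin is caused by one large claim, and
$$\psi(b)\sim V(b):=\frac1a\int_b^\infty\bar F(x)\,dx,\qquad b\to\infty \tag{1}$$
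(Pakes, 1975; Veraverbeke, 1977).

We use the customary efficiency criteria. An unbiased estimator $Z$ of $\psi(b)$ is *asymptotically optimal* if $\log\mathbb EZ^2/\log\psi(b)\to2$. It has *vanishing relative error* if $\operatorname{Var}Z=o(\psi(b)^2)$.

Our starting point is Asmussen, Blanchet, Juneja and Rojas-Nandayapa (2011). For a fixed number of correlated lognormals, they attain the first criterion by scaling the covariance matrix, and the second by treating the largest term separately. In that setting correlations below one do not affect the tail asymptotics (Asmussen and Rojas-Nandayapa, 2008). Later estimators, such as those of Kortschak and Hashorva (2013) and Botev, Salomone and MacKinlay (2019), also keep the number of terms fixed. Algorithms for the ruin problem, such as those of Blanchet and Glynn (2008) and Murthy, Juneja and Blanchet (2014), allow an infinite horizon but assume independence.

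Formula (1) is known to survive dependent arrivals and modulation when the claims are conditionally independent (Asmussen, Schmidli and Schmidt, 1999; Foss, Konstantopoulos and Zachary, 2007). Dependence can change it for regularly varying linear and stable processes (Mikosch and Samorodnitsky, 2000a,b; Hult and Samorodnitsky, 2010). For lognormal-type tails, the closest work we know is Mikosch and Rodionov (2021), on partial sums of finitely dependent sequences. The effect of long memory on light-tailed models is studied by Duffield and O'Connell (1995) and Ghosh and Samorodnitsky (2010). We know of no earlier result that determines how much Gaussian dependence (1) tolerates.

The large claim has a competitor: the Gaussian sequence can stay slightly raised for so long that the mean claim exceeds the premium. Theorem 1 covers both mechanisms. For convex $G$ with all moments finite, and under a condition on $r$, it identifies $-\log\psi(b)$ with the least energy of a Gaussian shift under which the *expected* claims cause ruin. Theorem 2 gives the criterion for (1) in the lognormal case, and Theorem 3 gives the estimator. Together with Section 5, they yield the following picture, in which $z$ solves $\mathbb EG(Y_0+z)=c$.

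| Claims | Correlations | Formula (1) |
|---|---|---|
| Pareto, index $\alpha>1$ | $r(k)\log k\to\kappa$ | holds below $\kappa=z^2/(2\alpha-2)$, fails above |
| Lognormal | $r(k)(\log k)^2\to\kappa$ | holds below $\kappa=\log^2(c/m)$, fails above |
| Weibull, shape $<1$ | $r(k)\to0$ | fails if $r(k)>0$ for some $k\ge1$ |

The lognormal threshold depends on the marginal law only through $c/m$. Correlations that decay like any power lie below it. On the other hand, Berman's condition $r(k)\log k\to0$, under which maxima behave as in the independent case (Berman, 1964), does not suffice. We do not decide the critical cases, and we report no numerical experiments.

The proofs write a Gaussian sequence as a typical sequence plus a shift of bounded energy. This isoperimetric approach to large deviations goes back to Borell; see Ledoux (1996). We combine it with a law of large numbers that is uniform over all such shifts. Theorem 1 is a mean-field statement in the spirit of Eldan (2018) and Augeri (2019), but here the noise changes the mean claim at leading order and must be averaged rather than discarded.

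Section 2 contains the logarithmic asymptotics and Section 3 the exact ones. The estimator is analyzed in Section 4. Section 5 treats Weibull and regularly varying claims.

## 2 Logarithmic Asymptotics for the Ruin Probability

We begin with notation. Throughout, $r(k)\to0$, and $G:\mathbb R\to[0,\infty)$ is convex, nondecreasing and not constant. This includes the Pareto and heavy-tailed Weibull laws, because $-\log\mathbb P(Y_0>y)$ is convex. For a function $f$, write $\tilde f(x)=\mathbb Ef(Y_0+x)$. The function $M=\tilde G$ is convex, $M\ge G$, and $M(0)=m$. Let
$$r_*(\ell)=\sup_{k\ge\ell}r(k)^+,\qquad q(n)=\frac1n\sum_{k=0}^{n-1}r(k)^2,\qquad v(p)^2=\operatorname{Var}\sum_kp_kY_k ,$$
and write $v_n$ for $v(p)$ when $p$ is uniform on $\{1,\dots,n\}$. We have $\rho:=r_*(1)<1$, since $r(k)=1$ would force $r(jk)=1$ for all $j$. Error terms as $b\to\infty$ are uniform in the time $n$, but may depend on constants fixed earlier.

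A *shift* is a sequence $h_k=\mathbb E[WY_k]$, with $W$ in the closed linear span of the $Y_k$. Its norm is $\|h\|=(\mathbb EW^2)^{1/2}$. The ball $B_s=\{h:\|h\|\le s\}$ is invariant under time translation, and
$$\Big|\sum p_kh_k\Big|\le\|h\|\,v(p). \tag{2}$$
In particular $|h_k|\le\|h\|$. For $x>0$, the choice $W=x\sum p_kY_k/v(p)^2$ gives a shift $h^{p,x}$ of norm $x/v(p)$ with $\sum p_kh_k^{p,x}=x$.

We need two standard facts (Ledoux, 1996). By the Gaussian isoperimetric inequality, a closed set $T$ of sequences satisfies
$$\mathbb P(Y\in T)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(Y\notin T+B_s)\le e^{-s^2/2}. \tag{3}$$
By the Cameron–Martin formula and $\mathbb P(W>2\|h\|)\le1/4$,
$$\mathbb P(Y+h\in A)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(Y\in A)\ge\tfrac14e^{-2\|h\|-\|h\|^2/2}. \tag{4}$$

Define
$$d(b)=\inf\Big\{\|h\|:\ \sum_{k=1}^nM(h_k)>b+cn\ \text{ for some }n\ge1\Big\}.$$

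**Theorem 1.** *Suppose that $X_1$ has moments of all orders. Then $d(b)\to\infty$ and $-\log\psi(b)\le(1+o(1))\,d(b)^2/2$. If, in addition,*
$$q(\lceil b\rceil)\,d(b)^2\to0, \tag{5}$$
*then $-\log\psi(b)\sim d(b)^2/2$.*

For heavy-tailed claims with nonnegative correlations, condition (5) imposes no rate of decay.

**Proposition 1.** *Condition (5) holds in each of the following cases.*

1. *$r(k)\ge0$ for all large $k$, and $G(y)/y^2\to\infty$ as $y\to\infty$.*
2. *The claims are lognormal and $r(k)\log k\to0$.*

*Proof.* The shift $x\,r(\cdot-1)$ shows that
$$d(b)\le\inf\{x>0:G(x)>b+c\}. \tag{6}$$
In case 2 this gives $d(b)=O(\log b)$, while $q(n)=o((\log n)^{-2})$.

In case 1 it gives $d(b)^2=o(b)$. Let $n=\lceil b\rceil$ and fix $x$ with $M(x)>c+1$. Jensen's inequality, applied to $h^{p,x}$ with $p$ uniform on $\{1,\dots,2n\}$, gives $d(b)v_{2n}\le x$. If $0\le r(k)\le\varepsilon\le1$ for $k\ge k_0$, then $v_{2n}^2\ge(2n)^{-1}\sum_{k_0\le k<n}r(k)-k_0/n$. Hence
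$$q(n)\le3k_0/n+2\varepsilon v_{2n}^2. \tag{7}$$
The upper limit in (5) is therefore at most $2\varepsilon x^2$, for every $\varepsilon$. □

The proof of Theorem 1 rests on three lemmas.

**Lemma 1.** *If $h\in B_s$, $\ell\ge1$, $x>0$ and $x^2>s^2r_*(\ell)$, then*
$$\#\{k:h_k\ge x\}\le\frac{3\ell s^2}{x^2-s^2r_*(\ell)}.$$
*In particular, this number stays bounded when $x/s$ stays away from zero.*

*Proof.* Apply (2) to the uniform distribution on any $N$ such indices. This gives $x^2\le s^2(3\ell/N+r_*(\ell))$. □

Let $|y|_n^2=n^{-1}\sum_{k=1}^ny_k^2$, and let $n\lambda_1\ge n\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix of $(Y_1,\dots,Y_n)$. Summing the squared entries of this matrix gives
$$\sum\lambda_i^2\le2q(n). \tag{8}$$

**Lemma 2.** *Let $f$ be $\Lambda$-Lipschitz, $s\ge1$ and $q(n)s^2\le1$. Then, with a universal constant $C$,*
$$\mathbb E\sup_{h\in B_s}\Big|\frac1n\sum_{k=1}^n\big(f(Y_k+h_k)-\tilde f(h_k)\big)\Big|\le C\Lambda\,(q(n)s^2)^{1/8}.$$

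*Proof.* Denote the average by $F_h(Y)$. It has mean zero. For the norm $|\cdot|_n$, it is $\Lambda$-Lipschitz in $Y$ and $2\Lambda$-Lipschitz in $h$. Put $\delta=(q(n)s^2)^{1/8}$ and $\omega=\delta^4/s^2$.

If the $\xi_k$ are independent standard Gaussians, (2) gives $\mathbb E\sup_{B_s}n^{-1/2}\sum_{k\le n}\xi_kh_k\le s$. By Sudakov's minoration, $B_s$ therefore has a $\delta$-net for $|\cdot|_n$ with at most $\exp(Cs^2/\delta^2)$ points. Passing to the net costs $2\Lambda\delta$.

Let $\Pi$ project onto the eigenvectors with $\lambda_i>\omega$. By (8), $\mathbb E|\Pi Y|_n^2\le2q(n)/\omega=2\delta^4$. Replacing $Y$ by $Y-\Pi Y$ and recentering thus costs at most $2\sqrt2\Lambda\delta^2$.

Each $F_h(Y-\Pi Y)$ is a $\Lambda\sqrt\omega$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, the expected maximum over the net of the centered absolute values is at most $C\Lambda\sqrt\omega\,s/\delta=C\Lambda\delta$. □

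**Lemma 3.** *Fix $\varepsilon\in(0,1)$, a bounded Lipschitz $f\ge0$, and a continuous $\Psi\ge0$ with $\mathbb E\Psi(Y_0)\le\varepsilon/8$. Let $\ell\in\mathbb N$ and $s\ge1$ depend on $b$, with $q(\ell)s^2\to0$. Let $T$ be the closed set of sequences $y$ such that, for all $n\ge1$,*
$$\sup_{h\in B_s}\Big|\sum_{k=1}^n\big(f(y_k+h_k)-\tilde f(h_k)\big)\Big|\le\varepsilon n+\ell\sup f,$$
$$\sum_{k=1}^n\Psi(y_k)\le\varepsilon n,\qquad y_n^2\le(2+\varepsilon)\log(b+n).$$
*Then $\mathbb P(Y\in T)\ge3/4$ for large $b$.*

*Proof.* For a stationary sequence $W_i\ge0$, the maximal ergodic inequality states that $\mathbb P(\sup_nn^{-1}\sum_{i\le n}W_i>\varepsilon)\le\mathbb EW_1/\varepsilon$. So the second requirement fails with probability at most $1/8$.

For the first requirement, cut time into blocks of length $\ell$, and let $W_i$ be the supremum of Lemma 2 computed on block $i$. These variables are stationary, and $\mathbb EW_1\to0$. An incomplete block contributes at most $\ell\sup f$. The third requirement fails with probability at most $2\sum_n(b+n)^{-1-\varepsilon/2}\to0$. □

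We apply Lemma 3 with
$$f(x)=G(x\wedge K),\qquad g=G-f,\qquad \Psi(y)=g((1+1/\varepsilon)y). \tag{9}$$
If all moments are finite, then $\log G(y)=o(y^2)$ as $y\to\infty$. Hence $\mathbb E\Psi(Y_0)\le\varepsilon/8$ for every sufficiently large $K>0$. The function $g$ is convex, nondecreasing and zero on $(-\infty,K]$. Convexity gives
$$g(y+x)\le g((1+\varepsilon)x)+\Psi(y),\qquad M(x)\le M((1+\varepsilon)x)+\varepsilon m. \tag{10}$$

We also have $\tilde f(x)+g((1+\varepsilon)x)\le M((1+\varepsilon)x)+\varepsilon m$. For $x\le0$ this follows from (10), and for $x>0$ from monotonicity and $g\le\tilde g$. Consequently, for $y\in T$, $h\in B_s$ and any finite set $J$,
$$\sum_{k\le n,\,k\notin J}G(y_k+h_k)\le\sum_{k\le n,\,k\notin J}M((1+\varepsilon)h_k)+(m+2)\varepsilon n+G(K)(\ell+|J|). \tag{11}$$

Finally, convexity of $M$ and the definition of $d(b)$ show that
$$\|h\|<\frac{d(b)}{1+\eta}\quad\Longrightarrow\quad\sum_{k\le n}M(h_k)\le mn+\frac{b+an}{1+\eta}\quad\text{for all }n. \tag{12}$$

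*Proof of Theorem 1.* Fix $x>0$ with $M(x)\le c$. By Lemma 1, shifts of bounded norm exceed $x$ a bounded number of times. Hence $d(b)\to\infty$. Now fix $\eta\in(0,1)$.

*Upper bound on $\psi$.* Choose $\varepsilon<\eta$ with $(m+2)\varepsilon<a\eta/(1+\eta)$. Then choose $K$, and then $\delta\in(0,1)$ with $G(K)\delta<\eta/(1+\eta)$. Put $\ell=\lceil\delta b\rceil$ and $s=d(b)/(1+\eta)^2$. Since $q(\ell)=O(q(\lceil b\rceil))$, condition (5) allows us to use Lemma 3. By (11) and (12), no sequence in $T+B_s$ leads to ruin. Thus $\psi(b)\le e^{-s^2/2}$ by (3).

*Lower bound on $\psi$.* Take $h$ and $n$ as in the definition of $d(b)$, with $\|h\|\le d(b)+1$. Set
$$x_k=(1+\eta)h_k,\qquad x_k'=(1+2\varepsilon)x_k,\qquad g_k=g((1+\varepsilon)x_k).$$
We have $\tilde f(x_k')+g_k\ge M(x_k)-(2m+1)\varepsilon$. For $x_k\ge0$, this follows by taking expectations in the first inequality of (10). For $x_k<0$, it follows from the second, used with $2\varepsilon$, and from $\tilde g(0)\le\mathbb E\Psi(Y_0)$. By convexity of $M$,
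$$\sum_{k\le n}\big(\tilde f(x_k')+g_k\big)\ge b+cn+\eta(b+an)-(2m+1)\varepsilon n. \tag{13}$$

Since $g_k>0$ implies $x_k>K/2$,
$$G(Y_k+x_k')\ge f(Y_k+x_k')+g_k\,\mathbb I(Y_k\ge-\varepsilon K/2).$$
By the Gaussian Poincaré inequality and (8), the sum of the first terms has standard deviation $O(nq(n)^{1/4})=o(b+n)$. If $K$ is large, Markov's inequality shows that the second terms sum to at least $(1-\varepsilon)\sum g_k$ with probability at least $3/4$.

For $\varepsilon$ small relative to $\eta$, (13) now shows that $Y+x'$ leads to ruin with probability at least $1/2$. Apply (4), and let $\eta\to0$ in both bounds. □

## 3 Exact Asymptotics for Lognormal Claims

In this section and the next, $G(y)=e^{\mu+\sigma y}$, so that $M(x)=me^{\sigma x}$. We write
$$t=\log(c/m),\qquad u=(\log b)/\sigma .$$
By Mills' ratio, $-\log V(b)\sim u^2/2$ and $\bar F(b)/V(b)=O(b^{-1}\log b)$.

**Assumption A:** Either $r(k)\ge0$ for all large $k$, or $r(k)\log k\to0$.

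Let $\mathcal P_n$ be the set of probability vectors on $\{1,\dots,n\}$ with $\max_kp_k\le n^{-1/2}$, and let $H(p)=\sum p_k\log(np_k)\ge0$. Define
$$\Gamma=\limsup_{n\to\infty}\ \max_{p\in\mathcal P_n}\frac{v(p)\log n}{t+H(p)}.$$
Raising the average claim to $c$ in the direction $p$ takes a shift of norm $(t+H(p))/(\sigma v(p))$. Producing one claim of size $n$ takes a shift of norm about $(\log n)/\sigma$. The index $\Gamma$ compares these two costs.

**Theorem 2.** *Under Assumption A, $-\log\psi(b)\sim d(b)^2/2$. Moreover:*

1. *If $\Gamma<1$, then $\psi(b)\sim V(b)$.*
2. *If $\Gamma>1$, then $\liminf\log\psi(b)/\log V(b)<1$. In particular $\psi/V$ is unbounded.*

To describe the big jump, put $n_*=\lceil b^{3/2}\rceil$. For $|\delta|<a$ define
$$x_k(\delta)=b+(a+\delta)k+\operatorname{sgn}(\delta)\frac{b}{(\log b)^2},\qquad N_\delta=\sum_{k=1}^{n_*}\mathbb I(X_k>x_k(\delta)).$$
Comparison with an integral, together with the two properties of $V$ above, gives
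$$V_\delta:=\mathbb EN_\delta\sim\frac a{a+\delta}V(b). \tag{14}$$

**Proposition 2.** *Suppose that Assumption A holds and $\Gamma<1$. For each $\delta\in(0,a)$ there are $\eta>0$ and events $\Omega_b$ such that, for large $b$, we have $\mathbb P(\Omega_b^c)\le e^{-(1+\eta)^2u^2/2}$ and the following hold on $\Omega_b$.*

1. *If $\tau<\infty$, then $\tau\le n_*$ and $X_k>x_k(-\delta)$ for some $k\le\tau$.*
2. *$N_\delta\le\mathbb I(\tau<\infty)\le N_{-\delta}$.*

*Proof.* First, $q(n)(\log n)^2\to0$. This is immediate under Berman's condition. Otherwise it follows from (7), because $\Gamma<\infty$ gives $v_n=O(1/\log n)$. Put $\ell=\lceil b/(\log b)^3\rceil$, and choose $\gamma\in(1,2]$ and $\theta\in(0,1)$ with $\gamma^3\Gamma<\theta$.

*Step 1: moderate values of a shift.* We claim that, for large $b$, all $n$ and all $\|h\|\le\gamma^3u$,
$$\sum_{j\le n}e^{\sigma h_j}\,\mathbb I(h_j\le u/3)\le e^{\theta t}(n+\ell). \tag{15}$$
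Write the sum as $nW$. It is enough to show that $W\le e^{\theta t}$ when $n\ge\ell$, and we may assume $W\ge1$. Dividing the terms by $nW$ gives a vector $p\in\mathcal P_n$, since $b^{1/3}/n\le n^{-1/2}$. By (2) and $\log\ell\sim\log b$,
$$\log W=\sigma\sum p_jh_j-H(p)\le\theta(t+H(p))-H(p)\le\theta t .$$

*Step 2: decomposition.* We choose $\varepsilon$ small and then $\eta$ small, both below $\min(\gamma-1,1/4)$. Let $T$ be given by Lemma 3 and (9), with $s=(1+\eta)u$, and let $\Omega_b=\{Y\in T+B_s\}$. The probability bound is (3).

On $\Omega_b$ write $Y=y+h$. By Lemma 1, the set $J=\{j\ge1:h_j>u/12\}$ has bounded size. Let $k\ge1$ be the first index with $h_k>(1-\eta)u$, with $k=\infty$ if there is none. If $k<\infty$, orthogonal projection onto $Y_k$ gives
$$h=h_k\,r(\cdot-k)+h',\qquad\|h'\|^2=\|h\|^2-h_k^2\le4\eta u^2. \tag{16}$$
Then $h_j\le(\rho(1+\eta)+2\sqrt\eta)u\le(1-\eta)u$ for $j\ne k$, provided $\eta$ is small. Whether or not $k$ is finite, therefore,
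$$X_j\le e^\mu b^{1-\eta}e^{\sigma\sqrt{3\log(b+j)}},\qquad j\ne k. \tag{17}$$
The same bound holds for $X_k$ with $b^{1+\eta}$ in place of $b^{1-\eta}$.

By (17), the indices $j\le n$ in $J\setminus\{k\}$ contribute $O((b+n)b^{-\eta/2})$ to $S_n$. So (11) yields
$$\sum_{j\le n,\,j\ne k}X_j\le m\sum_{j\le n,\,j\notin J}e^{\sigma(1+\varepsilon)h_j}+(m+3)\varepsilon n+O(\ell). \tag{18}$$
By (15), the right side is at most $(me^{\theta t}+(m+3)\varepsilon)n+O(\ell)$. This is below $b+cn$ when $\varepsilon$ is small. Hence $\tau\ge k$.

*Step 3: the other claims are typical.* Suppose $k\le n<\infty$, and let $U=\{j\le n:|h_j|>\varepsilon\}$. We bound $|U|$ using (16).

The first term of (16) exceeds $\varepsilon/2$ in absolute value for at most $32\varepsilon^{-2}u^2(n+\ell)q(n+\ell)=o(n+\ell)$ indices $j\le n$. For the second term, apply (15) and Lemma 1 to $\pm h'/(2\sqrt\eta)$, which has norm at most $u$. This shows that $|h_j'|>\varepsilon/2$ for at most
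$$2e^{t-\sigma\varepsilon/(4\sqrt\eta)}(n+\ell)+O(1)$$
indices $j\le n$. Thus $|U|\le\zeta(n+\ell)$, where $\zeta$ can be made arbitrarily small by decreasing $\eta$.

Hölder's inequality and (15), applied to $\gamma(1+\varepsilon)h$, give
$$\sum_{j\le n,\,j\notin J}e^{\sigma(1+\varepsilon)h_j}\le e^{2\sigma\varepsilon}n+e^t\zeta^{1-1/\gamma}(n+\ell).$$
In the other direction, $G\ge f$ and the definition of $T$ give
$$S_n-X_k\ge(n-|U|)\tilde f(-\varepsilon)-\varepsilon n-O(\ell),\qquad\tilde f(-\varepsilon)\ge me^{-\sigma\varepsilon}-\varepsilon .$$
Combining these bounds with (18), we obtain, for suitable $\varepsilon$ and $\eta$ and large $b$,
$$|S_n-X_k-mn|\le\delta n+b/(\log b)^2\qquad\text{for all }n\ge k. \tag{19}$$

*Step 4: conclusion.* If $\tau<\infty$, then $k\le\tau$, and (19) gives $X_k>x_\tau(-\delta)\ge x_k(-\delta)$. In particular $X_k>(a-\delta)\tau$. The upper bound on $X_k$ then forces $\tau\le b^{1+2\eta}\le n_*$.

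By (17), no index other than $k$ contributes to $N_\delta$. If $k$ contributes, then (19) gives $S_k>b+ck$. This proves both assertions. □

*Proof of Theorem 2.* The first statement follows from Theorem 1 and Proposition 1. If $\Gamma<1$, Proposition 2 gives
$$V_\delta-n_*\mathbb P(\Omega_b^c)\le\psi(b)\le V_{-\delta}+\mathbb P(\Omega_b^c).$$
The error terms are $o(V(b))$. Use (14) and let $\delta\to0$.

If $\Gamma>1$, there are $\eta>0$ and arbitrarily large $n$ with vectors $p$ such that $t+H(p)\le(1-\eta)v(p)\log n$. Put $b=\delta n$, $t'=\log((c+2\delta)/m)$ and $x=(t'+H(p))/\sigma$. For $h=h^{p,x}$, Jensen's inequality gives
$$\sum_{k\le n}M(h_k)\ge mn\,e^{\sigma x-H(p)}=(c+2\delta)n>b+cn. \tag{20}$$
So $d(b)\le(t'/t)(1-\eta)(\log n)/\sigma$. For small fixed $\delta$ this is eventually below $(1-\eta/2)u$, which proves part 2. □

We next evaluate $\Gamma$ and $d(b)$ from the decay of $r$.

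**Proposition 3.** *Let $\kappa,\nu>0$, and suppose that $\limsup r(k)(\log k)^\nu\le\kappa$. Then*
$$d(b)\ge\frac{1-o(1)}\sigma\min\Big\{\log b,\ \frac{t}{\sqrt\kappa}(\log b)^{\nu/2}\Big\},$$
*with asymptotic equality if $r(k)(\log k)^\nu\to\kappa$. If $\nu=2$, then also $\Gamma\le\sqrt\kappa/t$.*

*Proof.* Let $s$ be $(1-\eta)/\sigma$ times the minimum, and let $h\in B_s$. We use Lemma 1 twice. With $\ell=b^{1-\eta'}$ and $\eta'$ small, it shows that $o(b)$ indices have $h_k\ge t/\sigma$. With $\ell=b^{\eta/2}$ and a large constant $x$, it shows that $O(b^{\eta/2}u^2)$ indices have $h_k\ge x$. Every index has $M(h_k)\le mb^{1-\eta}$. Hence $\sum_{k\le n}M(h_k)\le cn+o(b)$, and $d(b)\ge s$ for large $b$.

For the reverse inequality, use (6) and (20) with $p$ uniform and $n=\lceil b/\delta\rceil$. In this case $v_n^2\sim\kappa(\log n)^{-\nu}$.

Now let $\nu=2$ and $p\in\mathcal P_n$. Write $p=p'+p''$, where $p''$ consists of the entries above $n^{\eta-1}$. Since $x\log x\ge-1$, the total mass $w$ of $p''$ is at most $(H(p)+1)/(\eta\log n)$. Separating near and distant pairs of indices gives
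$$v(p')^2\le3n^{-\eta}+r_*(n^{1-2\eta}),\qquad v(p'')^2\le3n^{-1/4}+w^2r_*(n^{1/4}).$$
Therefore $v(p)\log n\le\sqrt\kappa/(1-2\eta)+o(1)+O(w)$, uniformly in $p$. Divide by $t+H(p)$, let $n\to\infty$, and then let $\eta\to0$. □

**Corollary 1.** *If $r(k)\log k\to0$ and $\limsup r(k)(\log k)^2<\log^2(c/m)$, then $\psi(b)\sim V(b)$. If $r(k)\sim\kappa(\log k)^{-\nu}$ with $\kappa,\nu>0$, then*
$$-\log\psi(b)\sim\frac1{2\sigma^2}\min\Big\{(\log b)^2,\ \frac{\log^2(c/m)}\kappa(\log b)^\nu\Big\}.$$

**Remark 1.** Every pair $(\kappa,\nu)$ occurs, by Pólya's criterion for convex decreasing sequences. For $1<\nu<2$, Berman's condition holds and (1) fails for every premium. For $\nu=1$ we obtain the power law $\psi(b)=b^{-t^2/(2\sigma^2\kappa)+o(1)}$, although the claims have moments of all orders.

## 4 Asymptotically Optimal and Vanishing Relative Error IS

In this section we assume that
$$|r(k)|=O((\log k)^{-2}). \tag{21}$$
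This allows both sides of the threshold. By (6) and Proposition 3, $d(b)$ is of order $u$ and $d(b)\le u+O(1)$. Hence $V(b)\le\psi(b)^{1-o(1)}$, and every fixed power of $b$ is $\psi(b)^{o(1)}$.

Following Asmussen et al. (2011), we estimate a big-jump part and a residual part independently. The big-jump event is
$$A=\{\tau\le n_*,\ X_k>x_k(-a/2)\text{ for some }k\le\tau\}.$$
For it we use the union sampler of Adler, Blanchet and Liu (2008), with an exceedance count as control variate (compare Andersen, Laub and Rojas-Nandayapa, 2018).

**Algorithm 1**

1. Select $k\le n_*$ with probability proportional to $\bar F(x_k(-a/2))$.
2. Sample $(Y_1,\dots,Y_{n_*})$ conditionally on $X_k>x_k(-a/2)$.
3. Return $Z_1=V_0+V_{-a/2}\,(\mathbb I_A-N_0)/N_{-a/2}$.

**Proposition 4.** *We have $\mathbb EZ_1=\mathbb P(A)$ and $|Z_1|=O(V(b))$. If $\Gamma<1$, then $\operatorname{Var}Z_1=o(V(b)^2)$.*

*Proof.* The sampling law has density $N_{-a/2}/V_{-a/2}$ with respect to $\mathbb P$, and $|\mathbb I_A-N_0|\le N_{-a/2}$. This gives the first two statements. It also gives $\operatorname{Var}Z_1\le V_{-a/2}\,\mathbb E|\mathbb I_A-N_0|$, with the expectation under $\mathbb P$.

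Let $\Gamma<1$ and $0<\delta<a/2$. On $\Omega_b$, both $\mathbb I_A$ and $N_0$ lie between $N_\delta$ and $N_{-\delta}$. So the expectation is at most $V_{-\delta}-V_\delta+o(V(b))$. Let $\delta\to0$. □

Scaling the entire covariance matrix would cost a factor exponential in the horizon. For the residual we therefore scale only the leading $D=\lceil\log b\rceil$ principal components. The infinite horizon is handled by a random choice of time block, as in Murthy, Juneja and Blanchet (2014).

Put $n_{-1}=0$ and $n_j=2^j\lceil b\rceil$ for $j\ge0$. The event $R_j=\{n_{j-1}<\tau\le n_j\}\setminus A$ is determined by $(Y_1,\dots,Y_{n_j})$. The covariance matrix of this vector is nonsingular because $r(k)\to0$ (Brockwell and Davis, 1991, Proposition 5.1.1). Let $\chi_j^2$ be the sum of the squares of its $D$ leading standardized principal components.

**Algorithm 2**

1. Select $j\ge0$ with probability $\pi_j=15\cdot16^{-j-1}$, and put $n=n_j$.
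2. Sample $(Y_1,\dots,Y_n)$ from its nominal law. Then, with probability $1/3$ each, leave it unchanged, add $u\,r(\cdot-k)$ for a uniformly chosen $k\le n$, or multiply its $D$ leading principal components by $u$.
3. For the resulting vector, return $Z_2=\mathbb I_{R_j}L_j/\pi_j$, where
$$L_j=3\Big(1+\frac1n\sum_{k\le n}e^{uY_k-u^2/2}+u^{-D}e^{(1-u^{-2})\chi_j^2/2}\Big)^{-1}.$$

Here $L_j$ is the likelihood ratio of the mixture, so $\mathbb EZ_2=\psi(b)-\mathbb P(A)$. The next lemma shows that the two changes of measure capture all relevant ways to be ruined.

**Lemma 4.** *For each $\eta\in(0,1)$, all large $b$ and all $j\ge0$,*
$$\mathbb P\Big(n_{j-1}<\tau\le n_j,\ \max_{k\le n_j}Y_k\le(1-\eta)u,\ \chi_j<\frac{d(b)}{1+\eta}\Big)\le e^{-9u^2/2}.$$

*Proof.* Let $n=n_j$, and let $\Pi$ project onto the $D$ leading eigenvectors. By (21), $q(n)=O(u^{-4})$. So (8) gives $\lambda_1=O(u^{-2})$ and $\lambda_{D+1}=o(u^{-2})$. In particular $\mathbb E|\Pi Y|_n^2\le D\lambda_1=O(1/u)$.

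Take $T$ from Lemma 3 and (9), with $s=3u$, $\ell=\lceil b/(\log b)^3\rceil$ and $2\varepsilon<a\eta/(1+\eta)$. The set $T'=T\cap\{|\Pi y|_n\le u^{-1/4}\}$ has probability at least $1/2$. By (3), it suffices to show that no $Y=y+h\in T'+B_s$ belongs to the stated event. Suppose that one does.

If $K$ is large, Lemma 1 with lag $b^{\eta/2}$ shows that $O(b^{\eta/2}u^2)$ indices have $h_k>K/2$. Up to time $n$, their claims total $o(b)$, because each is $O(b^{1-\eta})$. For the other indices, (10) gives $X_k\le f(y_k+h_k)+\Psi(y_k)$. Hence
$$S_\tau\le\sum_{k\le\tau}\tilde f(h_k)+2\varepsilon\tau+o(b).$$

The observed vector $\Pi Y$ is the restriction of a shift $h^\circ$ of norm $\chi_j$. By (2),
$$|h-h^\circ|_n\le|h-\Pi h|_n+|\Pi y|_n\le3u\sqrt{\lambda_{D+1}}+u^{-1/4}=o(1).$$
The function $\tilde f$ is Lipschitz, $\tilde f\le M$, and $n\le2(b+\tau)$. It follows that
$$S_\tau\le\sum_{k\le\tau}M(h_k^\circ)+2\varepsilon\tau+o(b+\tau).$$
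By (12), this is below $b+c\tau$ for large $b$, a contradiction. □

**Proposition 5.** *We have $\mathbb EZ_2^2\le\psi(b)^{1-o(1)}\,\mathbb P(\tau<\infty,A^c)+O(e^{-4u^2})$.*

*Proof.* We have $\mathbb EZ_2^2=\sum_j\pi_j^{-1}\mathbb E[L_j\mathbb I_{R_j}]$, with the expectations on the right under $\mathbb P$. Also $L_j\le3$, and $\pi_j^{-1}\le n_j^4$ for $b\ge2$.

Ruin after time $n_{j-1}$ implies ruin for the premium $m+a/2$ and the capital $an_{j-1}/2$. By Theorem 2 and Proposition 3, $\mathbb P(R_j)\le\exp(-c_1(\log n_j)^2)$ for $j\ge1$, large $b$ and some $c_1>0$. So, for a large constant $C$, the terms with $n_j>b^C$ sum to $O(e^{-4u^2})$.

There are $O(\log b)$ remaining terms, each with $\pi_j^{-1}\le b^{4C}$. The events of Lemma 4 contribute $O(e^{-4u^2})$ to them. On the rest of $R_j$, one of the last two terms in the definition of $L_j$ is large. For small $\eta$ and large $b$, this gives $\pi_j^{-1}L_j\le\exp(-(1-3\eta)d(b)^2/2)$. Sum over the disjoint events $R_j$ and let $\eta\to0$. □

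We now combine the two estimators. In counting operations, elementary functions and the normal distribution function and its inverse have unit cost. Diagonalizing an $n\times n$ symmetric matrix has cost $O(n^3)$.

**Theorem 3.** *Suppose that the claims are lognormal and (21) holds. Let $Z=Z_1+Z_2$, with independent terms. Then $Z$ is unbiased for $\psi(b)$, has expected cost $O(b^3)$, and is asymptotically optimal. If $\Gamma<1$, and in particular if $\limsup r(k)(\log k)^2<\log^2(c/m)$, then $Z$ has vanishing relative error.*

*Proof.* Propositions 4 and 5 give $\mathbb EZ^2\le\psi(b)^{2-o(1)}$. If $\Gamma<1$, Proposition 2 with $\delta=a/2$ gives $\mathbb P(\tau<\infty,A^c)\le V(b)^{1+\eta}$ for large $b$. Both variances are then $o(\psi(b)^2)$.

The Durbin–Levinson recursion generates $n_*$ Gaussian values in $O(n_*^2)=O(b^3)$ operations. Conditioning on $Y_k$ amounts to adding a multiple of $r(\cdot-k)$. Algorithm 2 has expected cost $O(\sum\pi_jn_j^3)=O(b^3)$. □

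The algorithms do not need to know which side of the threshold the model is on. Crude Monte Carlo, by comparison, needs $\exp(\Theta((\log b)^2))$ replications for a fixed relative accuracy.

## 5 Other Heavy-Tailed Examples

### 5.1 Weibull Claims

Let $\bar F(x)=\exp(-x^\beta)$ with $0<\beta<1$. Then $-\log V(b)\sim b^\beta$, and $M(x)\sim(x^2/2)^{1/\beta}$ as $x\to\infty$. Define
$$C_\beta=\sup_{\|h\|\le1}\Big(\sum_{k\in\mathbb Z}(h_k^+)^{2/\beta}\Big)^\beta\in[1,\infty].$$
The choice $h=r(\cdot)$ shows that $C_\beta>1$ as soon as $r(k)>0$ for some $k\ge1$. A related variational constant appears for power functionals of the Ornstein–Uhlenbeck process in Bazhba, Blanchet, Laeven and Zwart (2022).

**Corollary 2.** *We have $\limsup(-b^{-\beta}\log\psi(b))\le1/C_\beta$. Hence (1) fails if $r(k)>0$ for some $k\ge1$. If $\sum|r(k)|^\gamma<\infty$ for some $1\le\gamma<1/\beta$, then $C_\beta<\infty$ and $-\log\psi(b)\sim b^\beta/C_\beta$.*

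*Proof.* Take a shift of norm one, translate any finite time window so that it starts at $1$, and multiply the shift by a large constant. Optimizing over shifts and windows gives $\limsup d(b)^2/(2b^\beta)\le1/C_\beta$. The first part of Theorem 1 now proves the first claim.

Under the summability condition, Young's convolution inequality gives $v(p)\le C\|p\|_{2\gamma/(2\gamma-1)}$. By (2) and duality, $\sum|h_k|^{2\gamma}\le C'\|h\|^{2\gamma}$. Thus $C_\beta<\infty$. For each $\varepsilon>0$,
$$M(x)\le c+C_\varepsilon|x|^{2\gamma}+(1+\varepsilon)((x^+)^2/2)^{1/\beta}.$$
When $\|h\|^2=O(b^\beta)$, the middle terms sum to $o(b)$. Hence $d(b)^2/2\sim b^\beta/C_\beta$. Finally, $q(n)=O(n^{-\min(1,2/\gamma)})$, so (5) holds. □

### 5.2 Regularly Varying Claims

Let $\bar F$ be regularly varying with index $-\alpha$, where $\alpha>1$, and keep $G$ convex. Then $\log G(y)\sim y^2/(2\alpha)$, the function $M$ is finite, and $V(b)=b^{1-\alpha+o(1)}$. Theorem 1 does not apply, but the lemmas do. Let $z>0$ solve $M(z)=c$, and put $\kappa_*=z^2/(2\alpha-2)$.

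**Theorem 4.** *Suppose that $|r(k)|=O(1/\log k)$. If $\limsup r(k)\log k<\kappa_*$, then $\psi(b)\sim V(b)$. If $r(k)\log k\to\kappa>\kappa_*$, then $\psi(b)=b^{-z^2/(2\kappa)+o(1)}$, and so $\psi(b)/V(b)\to\infty$.*

*Proof.* *Step 1: a general upper bound.* Let $\bar\kappa=\limsup r(k)^+\log k$. Take $\vartheta>0$ and $x\in(0,z)$ with $\vartheta\bar\kappa<x^2$, and put $s^2=\vartheta\log b$. Fix a small $\eta$. For $h\in B_s$, Lemma 1 gives three counts:

- $o(b)$ indices have $h_k>x$;
- $O(b^\eta)$ indices have $h_k>x_1$, for a large constant $x_1$;
- the set $J=\{k:h_k>\eta\sqrt{\log b}\}$ has bounded size.

Apply Lemma 3 with $\ell=\lceil b/(\log b)^3\rceil$, with $f$ and $g$ as in (9), and with $\Psi(y)=g(y+x_1)$, taking $K$ large. Let $Y=y+h\in T+B_s$. The claims up to time $n$ with $h_k\le x_1$ total at most $(M(x)+2\varepsilon)n+o(b)$. Those with $h_k>x_1$ and $k\notin J$ total at most
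$$O(b^\eta)\,G\big((\sqrt{2+\varepsilon}+\eta)\sqrt{\log(b+n)}\big)=o(b+n),$$
provided $\varepsilon$ and $\eta$ are small, because $\alpha>1$.

We may take $M(x)+2\varepsilon<c$. Ruin then requires $X_k>\delta(b+k)$ for some $k\in J$, where $\delta\in(0,\min(1,a))$ is a constant. With $E_k=\{X_k>\delta(b+k)\}$, (3) and regular variation give
$$\psi(b)\le b^{-\vartheta/2}+\sum_k\mathbb P(\tau<\infty,E_k),\qquad\sum_k\mathbb P(E_k)=O(V(b)). \tag{22}$$

*Step 2: above the threshold.* Letting $\vartheta\uparrow z^2/\kappa$ in (22) gives the upper bound. For the lower bound, take $x>z$, and let $p$ be uniform on $\{1,\dots,\lceil Cb\rceil\}$. By slow variation of $r$, we have $h_k^{p,x}\to x$ uniformly on this set, and $\|h^{p,x}\|^2\sim x^2(\log b)/\kappa$. If $C$ is large, the ergodic theorem shows that $Y+h^{p,x}$ leads to ruin with probability tending to one. Apply (4) and let $x\downarrow z$.

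*Step 3: a conditional law of large numbers.* Fix $C,\zeta>0$. Let $D_k$ be the event that
$$\Big|\sum_{j\le n,\,j\ne k}X_j-mn\Big|\le\zeta(b+n)\qquad\text{for all }n.$$
We claim that $\mathbb P(D_k\mid E_k)\to1$, uniformly in $k\le Cb$.

Given $E_k$, the sequence can be represented as $Y'+\Delta\,r(\cdot-k)$. Here $Y'$ has the nominal law and $\Delta/\sqrt{2\alpha\log b}\to1$ in probability. With probability tending to one, $Y_j'\le\sqrt{3\eta\log b}$ for all $|j-k|<b^\eta$. The claims at these indices, other than $k$, then total at most $b^{\rho^2+O(\sqrt\eta)}=o(b)$ for small $\eta$.

At every remaining index the shift is $o(1)$, so the claim lies between $G(Y_j'-\varepsilon)$ and $G(Y_j'+\varepsilon)$. Apply the ergodic theorem to these two sequences. Omitting their terms with $|j-k|<b^\eta$ changes the sums by $O(b^\eta)$ in expectation. Taking $\varepsilon$ small proves the claim.

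*Step 4: below the threshold.* Here we can take $\vartheta>2\alpha-2$, so that the first term in (22) is $o(V(b))$. By regular variation, the indices $k>Cb$ contribute at most $\varepsilon_CV(b)$, where $\varepsilon_C\to0$ as $C\to\infty$.

Take $\zeta$ small relative to $a$ and $1/C$. On $D_k$, ruin requires $X_k>(1-\zeta)b+(a-\zeta)k$. Conversely, the events $D_k\cap\{X_k>(1+\zeta)b+(a+\zeta)k\}$, $k\le Cb$, imply ruin. They are disjoint, because $D_k$ forces $X_j<b$ for every other $j\le Cb$. By Step 3,
$$\psi(b)\ge\sum_{k\le Cb}\bar F\big((1+\zeta)b+(a+\zeta)k\big)-o(V(b)),$$
$$\psi(b)\le\sum_{k\ge1}\bar F\big((1-\zeta)b+(a-\zeta)k\big)+(\varepsilon_C+o(1))V(b).$$
Divide by $V(b)$, and let $b\to\infty$, $\zeta\to0$ and $C\to\infty$, in this order. □
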